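\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Short Stability Proof for Prescribed-Time Dual-Mode
Extremum Seeking on First-Order Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of semi-global practical
stability in prescribed time for the dual-mode extremum seeking
controller of Waterman, Dochain and Guay (2024). The proof uses a
subset of their hypotheses: strong convexity of the cost and bounds on
its first and second Lie derivatives. These already force the state to
be scalar. Their remaining hypothesis contradicts the others and is
dropped. For gains above explicit thresholds, and a dither and
differentiator that are fast enough for the given bounded set of
initial conditions, the state reaches the minimizer exactly at the
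prescribed time, with a bounded input. The integrator state reaches any
given neighbourhood of the optimal input if the integral time and the
gains are also tuned to that accuracy. We show that a faster dither
cannot replace this tuning.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

Extremum seeking control (ESC) steers a plant to the minimum of a
measured cost by probing its input, without a model. Its stability
theory rests on the local analysis of \cite{KW} and the semi-global
analysis of \cite{TNM}. Both concern an infinite horizon.

Later designs constrain the convergence time. Nonsmooth feedback gives
finite-time \citep{GB} and fixed-time \citep{PK} practical convergence.
In prescribed-time control, the terminal time $T$ is a parameter of the
controller, whose gain grows without bound as $t\to T$. Such loops are
usually analysed by scaling the state \citep{SWHK} or by stretching
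$[0,T)$ to an infinite interval \citep{KKK}.

Growing gains are combined with probing signals of growing frequency in
\cite{YK} and \cite{TK}. For static maps, \cite{YDK} obtain exact
convergence in prescribed time. They let the dither amplitude decay,
divide the errors by that amplitude, and average the rescaled system.

Dual-mode ESC adds proportional action to the usual integrator in order
to act on the timescale of the plant \citep{G16,GA}. A recent
infinite-horizon design of this kind is given in \cite{GD}.
\cite{WDG}, referred to below as WDG, introduce a prescribed-time
dual-mode controller. Their main result is semi-global practical
stability of the optimal state and input in prescribed time. Their
argument consists of three Lyapunov computations, a formal limit in the
high-pass filter, and a period-by-period Gronwall estimate in the
manner of \cite{AP}. The last step treats the oscillating terms as
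Lipschitz uniformly in time, although they contain the unbounded gain.
We know of no other proof for this controller.

In this paper, the result is proved for the same controller with one
change of variables, one Lyapunov function and one estimate of an
oscillatory integral. The idea is to use the target control and the
error in its estimate as coordinates. The unbounded gain then
disappears from the equations, and the large cross terms cancel. The
proof also covers a high-pass filter of finite bandwidth. For large
gains and frequencies, it gives $\|x-x^\ast\|=O((T-t)^2)$ on bounded
sets of initial conditions.

Two points about the statement need care. First, no plant satisfies all
the hypotheses of WDG (Proposition~\ref{prop:empty}), so their result
as printed is vacuously true. We delete the offending hypothesis and
add none. The remaining ones describe a nonempty class of plants, all
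of first order. Second, on this class, our estimate runs from the
starting time $t=0$, and the accuracy of the integrator state is set by
the gains as well as by the dither frequency.
Proposition~\ref{prop:floor} shows that, for the gains we admit,
frequency alone does not suffice.

The tools are known. Scaling by the growing gain is due to \cite{SWHK}.
Scaling before averaging is the method of \cite{YDK}, which is the
closest earlier argument. The use of a maximum as a Lyapunov function
comes from small-gain theory \citep{JMW}. Subtracting an exponentially
weighted integral of the oscillating terms is a classical device of
averaging; see \citet[Section~10.6]{Kh}.

Section~\ref{sec:problem} gives the hypotheses and
Section~\ref{sec:controller} recalls the controller. The proof is in
Section~\ref{sec:stability}. Section~\ref{sec:example} contains an
example and the lower bound on the integrator error, and
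Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation} \label{sec:problem}

The plant and its measured cost are
\begin{equation} \label{eq:plant}
\dot x=f(x)+g(x)u, \qquad y=h(x),
\end{equation}
with $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The unknown fields $f,g$
are smooth and the unknown cost $h$ is $C^2$. The optimal equilibrium
is $(x^\ast,u^\ast)$, and $\tilde x=x-x^\ast$. We write
\[
z=L_gh, \qquad b=L_g^2h, \qquad a=L_fL_gh+b\,u^\ast ,
\]
so that $\dot z=a+b\,(u-u^\ast)$. The following are Assumption~1, the
lower bound in Assumption~2, and Assumption~8 of WDG. We take them on
all of $\mathbb R^n$; Remark~\ref{rem:local} treats the local case.

\begin{assum} \label{as:cost}
$\nabla h(x^\ast)=0$, and $\nabla^2h\geq\alpha_hI$ for some
$\alpha_h>0$.
\end{assum}

\begin{assum} \label{as:z}
$z^2\geq\beta_1(h-h(x^\ast))$ for some $\beta_1>0$.
\end{assum}

\begin{assum} \label{as:zdot}
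There are constants $0<\beta_3\leq\beta_4$ and $k_0,L_3,L_4\geq0$ such
that $\beta_3\leq b\leq\beta_4$ and, for all $\hat u$,
\[
|L_fL_gh-k_0bz+b\hat u|\leq L_3\|\tilde x\|+L_4|\hat u-u^\ast| .
\]
\end{assum}

The first two assumptions give
$z^2\geq\frac12\alpha_h\beta_1\|\tilde x\|^2$. Combining this with the
third at $\hat u=u^\ast$, we get
\begin{equation} \label{eq:basic}
\|\tilde x\|\leq c_0|z|, \qquad |a|\leq\ell|z|,
\end{equation}
where $c_0=\sqrt{2/(\alpha_h\beta_1)}$ and $\ell=k_0\beta_4+c_0L_3$.

WDG also assume (their Assumption~3) that, for some $\alpha_1>0$ and
all $(x,u)$ near $(x^\ast,u^\ast)$,
\begin{equation} \label{eq:diss}
L_fh+zu-kz^2\leq-\alpha_1\|x-\pi(u)\|^2 ,
\end{equation}
where $\pi(u)$ is a zero of the vector field $f+g\,(u-kz)$. We do not
use \eqref{eq:diss}, for the following reason.

\begin{prop} \label{prop:empty}
If $\nabla h(x^\ast)=0$ and $b(x^\ast)>0$, then \eqref{eq:diss} holds
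on no neighbourhood of $(x^\ast,u^\ast)$.
\end{prop}
\begin{pf}
The left side of \eqref{eq:diss} vanishes at $x=x^\ast$. Hence
\eqref{eq:diss} would give $\pi(u)=x^\ast$, and so
$f(x^\ast)+g(x^\ast)u=0$, for an interval of values of $u$. Then
$g(x^\ast)=0$, and $b=L_gz$ would vanish at $x^\ast$.
\hfill$\blacksquare$
\end{pf}

\begin{rem}
Assumptions \ref{as:cost} and \ref{as:z} force $n=1$, here as in WDG.
If $n\geq2$, there is a unit vector $v$ orthogonal to
$\nabla z(x^\ast)$. Then $z(x^\ast+sv)=o(s)$, which contradicts
$\|\tilde x\|\leq c_0|z|$.
\end{rem}

The controller below has an integrator state $\hat u$ and an estimate
$\xi$ of $z$. As in WDG, the error is
\[
X=(\tilde x,\tilde u,\tilde\xi), \qquad \tilde u=\hat u-u^\ast,
\qquad \tilde\xi=\xi-z .
\]
The objective is semi-global practical stability in the prescribed time
$T$. That is, given $R,\delta>0$, we seek a tuning and constants
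$C,\lambda>0$ such that $\|X(0)\|\leq R$ implies
\begin{equation} \label{eq:goal}
\|X(t)\|\leq Ce^{-\lambda\tau}\|X(0)\|+2\delta, \qquad
\tau=\frac{Tt}{T-t},
\end{equation}
on $[0,T)$. This is the form of the estimate that ends Section~4.1 of
WDG.

\section{Dual-mode controller} \label{sec:controller}

\subsection{Timescale transformation}

The time $\tau$ in \eqref{eq:goal} runs over $[0,\infty)$, and
\[
\mu:=\frac{d\tau}{dt}=\frac{T^2}{(T-t)^2}=\Big(1+\frac\tau T\Big)^2 .
\]
A dot denotes $d/dt$ and a prime denotes $d/d\tau$. For a gain $k>0$
and an integral time $\tau_I>0$, put
\[
K=k(1+\mu), \qquad \rho=\frac{K'}{K}, \qquad
\gamma=\frac1{\tau_I(1+\mu)} .
\]
Since $\mu'=2\sqrt\mu/T$ and $\mu\geq1$, we have $0<\rho\leq1/T$ and
$0<\gamma\leq1/(2\tau_I)$, and both tend to zero. Moreover
$\gamma\,d\tau=\gamma\mu\,dt$, so
\begin{equation} \label{eq:Gamma}
\frac t{2\tau_I}\leq\int_0^\tau\gamma(s)\,ds\leq\frac t{\tau_I}.
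\end{equation}

\subsection{Prescribed-time ESC design}

The target feedback of WDG is $u=\hat u-Kz$. Their model-free
controller replaces $z$ by $\xi$ and adds a dither of amplitude $A>0$:
\begin{equation} \label{eq:esc}
\begin{aligned}
u&=\hat u-K\xi+A\sin\omega\tau, \qquad
\hat u'=-\frac k{\tau_I}\,\xi,\\
\xi'&=-\omega_l\Big(\xi-\frac2A\,\mu\nu\sin\omega\tau\Big),\\
\eta'&=y-\omega_h\eta, \qquad \nu=\omega_h(y-\omega_h\eta).
\end{aligned}
\end{equation}
We call \eqref{eq:plant}, \eqref{eq:esc} the \emph{nominal system}. The
high-pass filter satisfies $\nu'=-\omega_h(\nu-y')$, so $\mu\nu$
estimates $\dot y$. The choice $\eta(0)=y(0)/\omega_h$ gives
$\nu(0)=0$.

We allow $\omega_h=\infty$, which is the limit analysed in WDG. It
means that $\mu\nu$ is replaced by $\dot y$, and that $\eta$ and all
conditions on $\nu(0)$ are omitted. The \emph{averaged system} is
obtained by removing the dither from $u$ and using
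$\xi'=-\omega_l(\xi-z)$.

Throughout, the gains satisfy
\begin{equation} \label{eq:gains}
\begin{gathered}
k\beta_3\geq7\Lambda, \qquad \omega_l\geq3k\beta_4,\\
\text{where}\quad \Lambda=\frac1{2\tau_I}+\frac3T+2\ell .
\end{gathered}
\end{equation}

\section{Stability Analysis} \label{sec:stability}

Assumptions \ref{as:cost}--\ref{as:zdot} are in force in this section.
As coordinates we take $\tilde u$ and $E=(E_1,E_2)$, where
\[
E_1=\tilde u-Kz, \qquad E_2=K(z-\xi).
\]
Thus $E_1$ is the deviation of the target feedback from $u^\ast$, and
$E_2$ is the error made by using $\xi$ in place of $z$. Their sum
$w=\tilde u-K\xi$ satisfies $u=u^\ast+w+A\sin\omega\tau$ and
$|w|\leq\sqrt2\|E\|$.

Define
\[
\kappa=\frac{Kb}\mu, \qquad N=K\mu\nu, \qquad
D=\frac2AN\sin\omega\tau-Kz ,
\]
and $\sigma=\rho+a/(\mu z)$, with $a/z$ read as $0$ when $z=0$. Then
$k\beta_3\leq\kappa\leq2k\beta_4$, and $|\sigma|\leq\rho+\ell/\mu$ by
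\eqref{eq:basic}. Differentiation gives $\tilde u'=-\gamma K\xi$ and
\begin{align*}
(Kz)'&=\sigma Kz+\kappa\,(w+A\sin\omega\tau),\\
(K\xi)'&=\rho K\xi+\omega_l(E_2+D).
\end{align*}
Hence, with no approximation,
\begin{equation} \label{eq:loop}
\tilde u'=-\gamma(\tilde u-w), \qquad E'=ME+r+d,
\end{equation}
where
\begin{gather*}
M=\begin{bmatrix}-\kappa&-\kappa\\ \kappa&\kappa-\omega_l\end{bmatrix},
\qquad
r=\begin{bmatrix}-\sigma Kz-\gamma K\xi\\
\sigma Kz-\rho K\xi\end{bmatrix},\\
d=\begin{bmatrix}-\kappa A\sin\omega\tau\\
\kappa A\sin\omega\tau-\omega_lD\end{bmatrix}.
\end{gather*}
The averaged system satisfies \eqref{eq:loop} with $d=0$.

The off-diagonal entries of $M$ cancel in its quadratic form. By
\eqref{eq:gains}, both $\kappa$ and $\omega_l-\kappa$ lie in
$[7\Lambda,\omega_l]$. Therefore
\begin{equation} \label{eq:M}
Y^\top MY\leq-7\Lambda\|Y\|^2\ \ (Y\in\mathbb R^2), \quad
\|M\|\leq2\omega_l .
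\end{equation}
Since $Kz=\tilde u-E_1$ and $K\xi=\tilde u-w$, we also have
\begin{equation} \label{eq:r}
\|r\|\leq q\,\big(|\tilde u|+\sqrt2\|E\|\big), \quad
q=\gamma+3\rho+\frac{2\ell}\mu ,
\end{equation}
where $\gamma\leq q\leq\Lambda$ and $q\to0$ as $\tau\to\infty$.

We measure the state and the oscillation by
\[
S=\max\{|\tilde u|,3\|E\|\}, \qquad
\zeta(\tau)=\int_0^\tau e^{s-\tau}d(s)\,ds .
\]
Lemma~\ref{lem:lyap} shows that $S$ is bounded while $\zeta$ is small.
Lemma~\ref{lem:osc} shows that $\zeta$ is small while $S$ is bounded.

\subsection{The Lyapunov estimate}

\begin{lem} \label{lem:lyap}
Let \eqref{eq:gains} hold and let $\varepsilon>0$. Suppose that a
solution of the nominal or the averaged system satisfies
\begin{equation} \label{eq:small}
3(2\omega_l+1)\|\zeta\|\leq\Lambda\varepsilon
\end{equation}
for $0\leq\tau<\tau_1$. Then, on this interval,
\begin{equation} \label{eq:S}
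S\leq e^{-t/(4\tau_I)}S(0)+2\varepsilon .
\end{equation}
If $\tau_1=\infty$, then $\limsup_{\tau\to\infty}|w|\leq\varepsilon$.
\end{lem}
\begin{pf}
Put
\[
Y=E-\zeta, \qquad W=3\|Y\|, \qquad V=\max\{|\tilde u|,W\}.
\]
Since $\Lambda\leq\omega_l$, \eqref{eq:small} gives
$3\|\zeta\|\leq\varepsilon$. Hence $V(0)=S(0)$,
$S\leq V+\varepsilon$, and
\begin{equation} \label{eq:w}
|w|\leq\sqrt2\|E\|\leq\tfrac12(W+\varepsilon)
\leq\tfrac12(V+\varepsilon).
\end{equation}
In particular $\|r\|\leq\frac q2(3V+\varepsilon)$ by \eqref{eq:r}.
From $\zeta'=d-\zeta$ we get $Y'=MY+r+(M+I)\zeta$. So \eqref{eq:loop},
\eqref{eq:M} and \eqref{eq:small} give
\begin{gather}
\big|\,|\tilde u|'+\gamma|\tilde u|\,\big|
\leq\tfrac\gamma2(V+\varepsilon), \label{eq:du}\\
W'\leq-7\Lambda W+\tfrac92qV+\tfrac52\Lambda\varepsilon, \label{eq:dW}
\end{gather}
wherever $\tilde u\neq0$ and $W\neq0$, respectively.

Suppose that $V>\varepsilon$. If $V=|\tilde u|$, then \eqref{eq:du}
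gives $|\tilde u|'\leq-\frac\gamma2(V-\varepsilon)$. If $V=W$, then
\eqref{eq:dW} gives
\begin{equation} \label{eq:active}
W'\leq-\tfrac52\Lambda(V-\varepsilon)\leq-\tfrac\gamma2(V-\varepsilon).
\end{equation}
The locally Lipschitz function $V$ thus satisfies
$V'\leq-\frac\gamma2(V-\varepsilon)$ almost everywhere on the set where
$V>\varepsilon$. By \eqref{eq:Gamma},
$V\leq e^{-t/(4\tau_I)}V(0)+\varepsilon$, which proves \eqref{eq:S}.

If $\tau_1=\infty$, then $qV\to0$. So \eqref{eq:dW} gives
$\limsup W\leq\varepsilon$, and \eqref{eq:w} gives the last claim.
\hfill$\blacksquare$
\end{pf}

For the averaged system, $\zeta=0$ and $\varepsilon$ is arbitrary. By
\eqref{eq:S} and \eqref{eq:basic}, every solution therefore exists on
$[0,T)$ with $K\tilde x$ bounded, and $x\to x^\ast$ and $u\to u^\ast$
as $t\to T$.

\subsection{Stability of the nominal system}

\begin{lem} \label{lem:osc}
Fix $T,A,\tau_I$, gains satisfying \eqref{eq:gains}, and
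$B,R,\varepsilon>0$. There is an $\omega^\ast$ with the following
property. Let $\omega\geq\omega^\ast$ and
$\omega^\ast\omega\leq\omega_h\leq\infty$. If a solution of the nominal
system has $|\nu(0)|\leq R$ and $S\leq B$ on an interval $[0,\tau_1)$,
then \eqref{eq:small} holds on that interval.
\end{lem}
\begin{pf}
We may assume $\omega\geq1$ and $\omega_h\geq6/T$. In this proof, all
bounds and constants $C$ are independent of $\omega$, $\omega_h$,
$\tau_1$ and the solution.

\emph{The plant.} Since $S\leq B$, the signals $Kz$, $K\xi$ and $u$ are
bounded, and so is $K\tilde x$ by \eqref{eq:basic}. Thus $x$ stays in a
fixed ball and $x'$ is bounded. Let $\psi$ be $L_fh$ or $z$. It is
$C^1$ and vanishes at $x^\ast$, so $K\psi$ is bounded. As
$K/\mu\leq2k$, so is
\[
(K\psi)'=\rho K\psi+\frac K\mu\nabla\psi\cdot(f+gu).
\]
In particular $G=K\dot y$ is bounded, since
\[
G=m+AKz\sin\omega\tau, \quad m=KL_fh+Kz\,(u^\ast+w).
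\]

\emph{The filter.} If $\omega_h=\infty$, then $N=G$. Otherwise
\[
N'=\theta N-\omega_h(N-G), \quad
\theta=\rho+\frac{\mu'}\mu\leq\frac3T\leq\frac{\omega_h}2 ,
\]
so $|N|\leq\max\{2kR,\,2\sup|G|\}$. In both cases $d$ is bounded. By
\eqref{eq:loop}, $w'$ is bounded. Hence $m'$ is bounded and
$|G'|\leq C\omega$. The error $\Delta=N-G$ is zero if
$\omega_h=\infty$. Otherwise $\Delta'=-\omega_h\Delta+\theta N-G'$, so
\begin{equation} \label{eq:Delta}
|\Delta|\leq C\big(e^{-\omega_h\tau}+\omega/\omega_h\big).
\end{equation}

\emph{The oscillation.} Substituting $N=\Delta+G$ in $D$ gives
\[
D=\frac2A(\Delta+m)\sin\omega\tau-Kz\cos2\omega\tau .
\]
By \eqref{eq:Delta}, the term in $\Delta$ contributes at most
$C\omega/\omega_h$ to $\zeta$. Every other term of $d$ is a product
$F\chi$, where $\chi$ is $\sin\omega\tau$ or $\cos2\omega\tau$, and $F$
is a fixed multiple of $m$, $Kz$ or $\kappa$. These $F$ are bounded and
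have a common modulus of continuity $\varpi$, which is uniform in the
same sense as $C$. Indeed, $m$, $Kz$, $1/\mu$ and $x$ have bounded
derivatives, and $b$ is uniformly continuous on the ball.

Let $P=2\pi/\omega$. On an interval $J=[s_0,s_0+P]\subset[0,\tau]$,
$\chi$ has mean zero. We may therefore subtract the constant
$e^{s_0-\tau}F(s_0)$ from $e^{s-\tau}F(s)$ in the integral below. Since
$|F(s)-e^{s_0-s}F(s_0)|\leq\varpi(P)+CP$ on $J$, this gives
\[
\Big|\int_Je^{s-\tau}F\chi\,ds\Big|
\leq\big(\varpi(P)+CP\big)\int_Je^{s-\tau}ds .
\]
Split $[0,\tau]$ into such intervals and a remainder shorter than $P$.
Summing, we obtain
\[
\|\zeta\|\leq C\Big(\varpi\Big(\frac{2\pi}\omega\Big)
+\frac1\omega+\frac\omega{\omega_h}\Big),
\]
which implies \eqref{eq:small} when $\omega^\ast$ is large.
\hfill$\blacksquare$
\end{pf}

\begin{thm} \label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:zdot} hold and let $T,A,R>0$.
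There is a constant $C_R$, depending only on the plant, $T$ and $R$,
with the following property. For all $\tau_I,\delta>0$ and all gains
satisfying \eqref{eq:gains}, there is an $\omega^\ast$ such that, if
$\omega\geq\omega^\ast$ and $\omega^\ast\omega\leq\omega_h\leq\infty$,
every solution of \eqref{eq:plant}, \eqref{eq:esc} with
$\|X(0)\|\leq R$ and $|\nu(0)|\leq R$ exists on $[0,T)$ and has these
properties.
\begin{itemize}
\item[(i)] For all $t\in[0,T)$,
\[
|\tilde u|+\mu\big(\|\tilde x\|+|\tilde\xi|\big)
\leq C_Rk\,e^{-t/(4\tau_I)}\|X(0)\|+\delta .
\]
In particular, $\|x-x^\ast\|=O((T-t)^2)$.
\item[(ii)] The input is bounded, and
\[
\limsup_{t\to T}|u-A\sin\omega\tau-u^\ast|\leq\delta .
\]
\item[(iii)] If $C_RkR\,e^{-T/(8\tau_I)}\leq\delta$, then
\eqref{eq:goal} holds with $C=C_Rk$ and $\lambda=1/(8\tau_I)$.
\end{itemize}
The condition in (iii) holds for $k=7\Lambda/\beta_3$ and all
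sufficiently small $\tau_I$. Hence the optimum is semi-globally
practically stable in the prescribed time $T$, in the sense of
\eqref{eq:goal}.
\end{thm}
\begin{pf}
We have $k\geq21/(\beta_3T)$, $K\geq k\mu$ and $K(0)=2k$. Also, $z$
vanishes at $x^\ast$ and is Lipschitz on the ball $\|\tilde x\|\leq R$.
With \eqref{eq:basic} and the definition of $E$, this gives
\begin{equation} \label{eq:compare}
|\tilde u|+\mu\big(\|\tilde x\|+|\tilde\xi|\big)\leq c_1S, \quad
S(0)\leq c_2k\|X(0)\|,
\end{equation}
where $c_1,c_2\geq1$ depend only on the plant, $T$ and $R$. Set
\[
C_R=c_1c_2, \qquad \varepsilon=\frac\delta{2c_1}, \qquad
B=c_2kR+3\varepsilon,
\]
and take $\omega^\ast$ from Lemma~\ref{lem:osc}.

Let $[0,\tau_1)$ be the largest interval on which the solution exists
and $S<B$. On it, Lemma~\ref{lem:osc} gives \eqref{eq:small}. So
Lemma~\ref{lem:lyap} gives \eqref{eq:S}, and $S\leq B-\varepsilon$. The
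states $x,\hat u,\xi$ are bounded there by \eqref{eq:compare}. So is
$\eta$, the state of a stable linear filter driven by $y$. The solution
can thus neither escape nor reach $S=B$ at a finite $\tau_1$, and
$\tau_1=\infty$.

Now (i) follows from \eqref{eq:S} and \eqref{eq:compare}. Part (ii)
follows from Lemma~\ref{lem:lyap} and $u=u^\ast+w+A\sin\omega\tau$.

For (iii), note that the left side of (i) is at least $\|X\|$. If
$t\leq T/2$, then $\tau\leq2t$, so
$e^{-t/(4\tau_I)}\leq e^{-\lambda\tau}$. If $t\geq T/2$, the first term
on the right of (i) is at most $\delta$. Either way \eqref{eq:goal}
holds. Finally, $k=7\Lambda/\beta_3$ is affine in $1/\tau_I$, so
$ke^{-T/(8\tau_I)}\to0$ as $\tau_I\to0$.
\hfill$\blacksquare$
\end{pf}

\begin{rem} \label{rem:local}
If the assumptions hold only on a ball around $x^\ast$, the theorem
holds for small $R$. While $x$ is in that ball and $S<B$,
\eqref{eq:basic} gives
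$\|\tilde x\|\leq c_0B/k=c_0(c_2R+3\varepsilon/k)$. For small $R$ and
$\varepsilon$, the state therefore cannot leave the ball, and the proof
is unchanged.
\end{rem}

\section{Example and Limits of the Tuning} \label{sec:example}

\subsection{A plant with unknown drift}

Let $\dot x=f(x)+u$ and $y=\frac12(x-x^\ast)^2$, where $f$ is smooth
with $|df/dx|\leq1$. The plant may be unstable. Here $z=\tilde x$,
$b=1$ and $u^\ast=-f(x^\ast)$. Assumptions
\ref{as:cost}--\ref{as:zdot} hold with $\beta_1=2$, $k_0=0$ and
$\alpha_h=\beta_3=\beta_4=L_3=L_4=1$, so $\ell=1$.

For $T=1$ and $\tau_I=1/2$ we get $\Lambda=6$, and \eqref{eq:gains} is
met by $k=42$ and $\omega_l=126$. Parts (i) and (ii) of
Theorem~\ref{thm:main} hold with these same gains for all $R$ and
$\delta$. Only $\omega$ and $\omega_h$ need to be adjusted.

\subsection{The error left in the integrator}

By \eqref{eq:Gamma}, the rate $\gamma$ at which $\tilde u$ relaxes has
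a finite integral. The integrator can therefore retain a fixed fraction
of its initial error, which the proportional term then offsets. This is
why part (iii) of the theorem has a condition on $\tau_I$.

\begin{prop} \label{prop:floor}
Let Assumptions \ref{as:cost}--\ref{as:zdot} hold, and fix $T,A,\tau_I$
and gains satisfying \eqref{eq:gains}. Take any $x(0)\neq x^\ast$, and
let $\xi(0)=z(x(0))$, $\tilde u(0)=2k\xi(0)$ and $\nu(0)=0$. If
$\omega$ and $\omega_h/\omega$ are sufficiently large, then
\[
|\tilde u(t)|\geq e^{-2T/\tau_I}|\tilde u(0)|>0
\quad\text{for all }t\in[0,T).
\]
The same bound holds for the averaged system.
\end{prop}
\begin{pf}
By \eqref{eq:basic}, $\tilde u(0)\neq0$. Choose $\varepsilon>0$ with
$5\varepsilon<e^{-2T/\tau_I}|\tilde u(0)|$. For large frequencies,
\eqref{eq:small} holds on $[0,\infty)$ by the proof of
Theorem~\ref{thm:main}. For the averaged system it is trivial.

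We use $V$ and $W$ from the proof of Lemma~\ref{lem:lyap}. Since
$E(0)=0$, there is a largest interval $[0,\tau_2)$ on which
$|\tilde u|>\max\{W,5\varepsilon\}$. On its closure
$V=|\tilde u|\geq5\varepsilon$, so \eqref{eq:du} gives
$|\tilde u|'>-2\gamma|\tilde u|$. By \eqref{eq:Gamma}, the claimed
bound holds there.

If $\tau_2$ were finite, we would therefore have $W=|\tilde u|=V$ at
$\tau_2$. Then \eqref{eq:active} would give
$W'\leq-2\Lambda V\leq-2\gamma V<|\tilde u|'$. This is impossible at
the first zero of $|\tilde u|-W$.
\hfill$\blacksquare$
\end{pf}

In particular, the limit $\hat u\to u^\ast$ stated for the averaged
system in Lemma~9 of WDG fails for these gains once \eqref{eq:diss} is
removed. In that system it is the applied input $u$ that tends to
$u^\ast$.

\section{Conclusion} \label{sec:conclusion}

Written in terms of its control signals, the prescribed-time dual-mode
loop has bounded coefficients, and two short lemmas settle its
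stability. For the first-order plants that satisfy Assumptions
\ref{as:cost}--\ref{as:zdot}, with the tuning of
Theorem~\ref{thm:main}, the optimum is semi-globally practically stable
in prescribed time, the state converges exactly, and the input stays
bounded. Plants of higher order, including the two simulated in WDG,
cannot satisfy both Assumptions \ref{as:cost} and \ref{as:z}. They
would require different hypotheses.

\end{document}
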